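# A Data-Independent Global Linear Rate for sGS-ADMM on Wasserstein Barycenter Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The symmetric Gauss-Seidel based alternating direction method of multipliers (sGS-ADMM) converges linearly on every fixed-support Wasserstein barycenter problem. Its rate, however, depends on the weights and costs, and it can be arbitrarily poor on problems of constant size. We show that controlling the scalar penalty parameter removes this dependence. On a linear program with $n$ variables, our rule reaches relative accuracy $\varepsilon$ in $\widetilde O(nH^2(\log(1/\varepsilon)+n^3))$ iterations. Here $H$ is a condition number of the constraint matrix, and the hidden logarithms involve only $n$ and $H$. The bound holds for arbitrary real data. It is polynomial for optimal transport, for barycenters of two distributions, and for barycenters with a bounded number of support points. We also prove that the penalty has to move in both directions by unbounded factors. Among residual-based rules the exponent of $H$ is optimal, and no such rule attains a polynomial rate for three distributions.

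**Keywords:** Wasserstein barycenter, linear programming, semi-proximal ADMM, penalty parameter, global linear convergence

## 1. Introduction

This paper studies how fast a splitting method can compute a Wasserstein barycenter to high precision. With the support fixed in advance, the barycenter solves a large linear programming (LP) problem. Yang, Li, Sun and Toh (2021) applied the sGS-ADMM to the dual of this LP and solved all its subproblems explicitly. Using the theory of Han et al. (2018), they proved global linear convergence with some rate $\rho<1$. That rate comes from an error bound for the whole KKT system, so it depends on the weights and costs. We ask whether the same iteration can be given a global linear rate determined by the constraint matrix alone.

One line of work on first-order methods for LP obtains linear rates that depend on the data. The bounds of Applegate et al. (2023) involve the Hoffman constant of the KKT system. For totally unimodular problems, the bound of Hinder (2023) is proportional to the largest integer in the data. Lu and Yang (2024) prove a data-independent *local* rate for optimal transport, while their global bound depends polynomially on the precision of the data. The data-independent rates of van Treek et al. (2025) likewise hold in a data-dependent neighborhood. A second line of work avoids such constants at the price of a linear rate. Zhang et al. (2022) obtain $O(1/\varepsilon)$ iterations for barycenters. The closest result to ours is that of Cole et al. (2023). They combine a gradient method with cost rounding and variable fixing, and their iteration bound is cubic both in a circuit imbalance measure and in $\log(1/\varepsilon)$. None of these bounds is at once global, linear in $\log(1/\varepsilon)$, and independent of the data.

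We obtain all three properties by changing only the penalty parameter. Implementations, including that of Yang et al. (2021), already vary this parameter. The standard analyses treat the changes as summable perturbations (He et al., 2000; Lorenz and Tran-Dinh, 2018). In our method they are what produces the rate. Our contributions are the following.

1. We give a penalty rule under which the semi-proximal ADMM has a global linear rate independent of the right-hand side and the cost; see Theorem 9 and Corollary 10. The penalty goes through only $O(n\log(2H))$ periods of decrease, whatever the accuracy.

2. We bound $H$ for barycenter problems; see Proposition 2 and Corollary 11. The bound is polynomial for two distributions. In general it is exponential only in the number $m$ of support points of the barycenter.

3. We prove two lower bounds. On a barycenter problem of constant size, every constant or monotone penalty sequence needs $\Omega(\varepsilon^{-1/2})$ iterations, even if it is chosen with full knowledge of the instance; see Theorem 12. For three distributions, every residual-based rule has worst-case rate at least $1-2^{-\Omega(m)}$; see Theorem 13. This gives an algorithmic consequence of the loss of total unimodularity found by Lin et al. (2020).

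Two ideas are borrowed from combinatorial optimization. Sweeping through primal scales at a fixed dual scale is modeled on the double scaling of Ahuja et al. (1992). Counting difficult scales by coordinates that stay positive goes back to Tardos (1986). Here the counting is done only in the proof, and no variable is ever fixed.

Section 2 states the problem and introduces $H$. Section 3 describes the penalty rule, and Section 4 analyzes it. The lower bounds are in Section 5, and Section 6 discusses what remains open.

***Notation and Preliminaries.*** We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|x\|_G^2=\langle x,Gx\rangle$. The vector of ones is $e$, and $e_I$ is the indicator vector of an index set $I$. For a closed convex set $X$, the projection is $\mathrm{Pr}_X$ and the normal cone is $\mathcal N_X$. Logarithms are natural and arithmetic is exact. The letter $C$ denotes a positive constant, possibly different at each occurrence, that depends only on the dual step-size $\tau$. The same applies to constants hidden in $O(\cdot)$.

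## 2. Problem Statement

Let $a^{(t)}\in\mathbb R^{m_t}$, $t=1,\dots,N$, be probability vectors, and let $D^{(t)}\in\mathbb R^{m\times m_t}$ be cost matrices. The fixed-support barycenter problem is

$$
\begin{aligned}
\min_{w,\{\Pi^{(t)}\}}\ &\textstyle\sum_{t=1}^N\langle D^{(t)},\Pi^{(t)}\rangle\\
\text{s.t.}\ \ &\Pi^{(t)}e-w=0,\quad (\Pi^{(t)})^\top e=a^{(t)},\quad \Pi^{(t)}\ge0,\quad t=1,\dots,N,\\
&e^\top w=1,\quad w\ge0 .
\end{aligned}\tag{1}
$$

For the equally weighted 2-Wasserstein barycenter, $D^{(t)}_{ij}$ is $1/N$ times the squared distance from support point $i$ to atom $j$ of distribution $t$.

We treat (1) as a case of

$$
\mathrm{LP}(b,c):\qquad V(b,c):=\min\{\langle c,x\rangle: Ax=b,\ x\in X\},
$$

where $A\in\mathbb R^{d\times n}$. Either $X=\{x\ge0:\langle e_I,x\rangle=1\}$ for a nonempty set $I$, or $X=\mathbb R^n_+$, in which case we put $I=\emptyset$. In (1) we have $x=(w,\{\Pi^{(t)}\})$, the set $I$ indexes $w$, and $d=Nm+\sum_tm_t$.

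A pair $(x,y)$ *solves* $\mathrm{LP}(b,c)$ if $x$ is feasible and $A^\top y-c\in\mathcal N_X(x)$. The inclusion means that, for some $\pi\in\mathbb R$,

$$
s:=c-A^\top y-\pi e_I\ge0,\qquad s_i=0\ \text{ whenever }x_i>0. \tag{2}
$$

We call $s$ the slack. If $I\neq\emptyset$, then necessarily $\pi=\min_{i\in I}(c-A^\top y)_i$. The solutions form a product $X^*(b,c)\times Y^*(b,c)$. It is nonempty exactly when $b\in AX$ and $c$ lies in a convex cone $\mathcal C$ that does not depend on $b$. By LP duality, $Y^*(b,c)$ is the subdifferential of $V(\cdot,c)$ at $b$, and $X^*(b,c)$ is the superdifferential of $V(b,\cdot)$ at $c$.

The algorithm uses a fixed matrix $Q\succ0$ with $Q\succeq AA^\top$. For (1), split $A=[A_1;A_2]$ according to the two families of marginal constraints. The sGS choice is

$$
Q=AA^\top+\begin{bmatrix}A_1A_2^\top(A_2A_2^\top)^{-1}A_2A_1^\top&0\\0&0\end{bmatrix}. \tag{3}
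$$

This matrix is positive definite (Yang et al., 2021, Section 4), and $\|Q\|\le2\|A\|^2$.

Define $H$ as the least number $H\ge1$ such that

$$
\|x-x'\|\le H\|A(x-x')\|_{Q^{-1}}
$$

whenever $x,x'$ lie in a common face of $X$ on which $A$ is injective. For $X=\mathbb R^n_+$ and $Q=AA^\top$, this is the Dikin–Stewart–Todd number $\bar\chi_A$; see Vavasis and Ye (1996). The next result is a form of classical LP sensitivity (Cook et al., 1986; Mangasarian and Shiau, 1987).

**Proposition 1.** *Let $b,b'\in AX$ and $c,c'\in\mathcal C$.*

(i) $|V(b,c)-V(b',c)-V(b,c')+V(b',c')|\le H\|b-b'\|_{Q^{-1}}\|c-c'\|$.

(ii) *Each point of $Y^*(b,c)$ is within $Q$-distance $H\|c-c'\|$ of $Y^*(b,c')$. Each point of $X^*(b,c)$ is within distance $H\|b-b'\|_{Q^{-1}}$ of $X^*(b',c)$.*

**Proof.** *Statement* (i). Write the LP in standard form, and let its data range over the product of the segments $[b,b']$ and $[c,c']$. Each basis is primal feasible on a closed, possibly empty, subsegment of the first and dual feasible on such a subsegment of the second. The endpoints of these subsegments cut the product into rectangles, each having a basis that is optimal throughout.

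On one rectangle, the mixed difference of $V$ is the inner product of the change in cost with the change in the basic solution. The basic solutions lie in a face of $X$ on which $A$ is injective. Hence the mixed difference is at most $H$ times the product of the side lengths in absolute value. Summing over the rectangles gives (i).

*Statement* (ii). Let $y\in Y^*(b,c)$. By (i), $y$ is a subgradient at $b$ of $V(\cdot,c')+H\|c-c'\|\,\|\cdot-b\|_{Q^{-1}}$. The sum rule gives the first assertion. The second follows in the same way from the convex functions $-V(b,\cdot)$ and $-V(b',\cdot)$. ∎

**Proposition 2.** *For problem (1) with the matrix (3),*

$$
H^2\le4d^3\ \text{ if }N=2,\qquad H^2\le16m^2d^3\min\{N,m\}^m\ \text{ for all }N.
$$

**Proof.** We have $\|A\|^2\le N+m+\max_tm_t\le2d$, so $\|Q\|\le4d$. Let $B$ be the support of a face on which $A$ is injective. Since $e_I$ belongs to the row space of $A$, the columns indexed by $B$ are independent. Let $g=(w,\{\Pi^{(t)}\})$ be supported on $B$. As $|B|\le d$, a bound $\|g\|_\infty\le\kappa\|Ag\|_1$ for all such $g$ implies $H^2\le4d^3\kappa^2$.

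For $N=2$, changing the signs of some rows turns $A$ into the incidence matrix of a directed graph. Then $B$ is a forest, and $\kappa=1$ works.

For general $N$, the $\Pi$-columns in $B$ form a forest on the rows of $A$. For each component, a signed sum of its rows expresses a sum of some of the $w_i$ in terms of $Ag$. These equations determine the $w_i$ indexed by $B$. Otherwise a nonzero solution of the homogeneous equations would extend along the forest to a null vector supported on $B$.

Choose a nonsingular square subsystem. It has entries in $\{0,1\}$ and at most $\min\{N,m\}$ ones in each column. Cramer's rule and Hadamard's inequality give $\|w\|_\infty\le\min\{N,m\}^{m/2}\|Ag\|_1$. Each $\Pi$-entry is at most $\|Ag\|_1+\|w\|_1$ in absolute value. Hence $\kappa=2m\min\{N,m\}^{m/2}$ works. ∎

Similarly, $H\le d\|Q\|^{1/2}$ when $X=\mathbb R^n_+$ and $A\ne0$ is totally unimodular, because nonsingular submatrices of $A$ have inverses with entries in $\{0,\pm1\}$. This covers optimal transport and minimum-cost flow.

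## 3. sGS-ADMM with a Controlled Penalty

Fix $\tau\in(0,2)$. Apply the semi-proximal ADMM to the dual of $\mathrm{LP}(b,c)$, with penalty $\beta_k$ and proximal matrix $\beta_k(Q-AA^\top)$. After the dual slack is eliminated, iteration $k$ reads

$$
\begin{aligned}
p^k&=\mathrm{Pr}_X\big(x^k+\beta_k(A^\top y^k-c)\big),\\
r^k&=(p^k-x^k)/\beta_k,&\quad v^k&=Q^{-1}(b-Ap^k)/\beta_k,\\
x^{k+1}&=x^k+\tau\beta_k(r^k+A^\top v^k),&\quad y^{k+1}&=y^k+v^k.
\end{aligned}\tag{4}
$$

With the matrix (3), this is Algorithm 1 of Yang et al. (2021). Their multipliers form $x$, and their two linear blocks form $-y$. Their Step 1 amounts to the projection, and their Steps 2a–2c compute $y^{k+1}$ by the sGS decomposition of Li et al. (2016, Proposition 5). The choice $Q=AA^\top$ gives the classical ADMM, and a multiple of the identity gives the linearized ADMM.

The projection in (4) implies that

$$
(p^k,y^k)\ \text{ solves }\ \mathrm{LP}(b^k,c^k),\qquad b^k:=Ap^k,\quad c^k:=c+r^k. \tag{5}
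$$

We therefore measure accuracy by the KKT residual

$$
\mathrm{res}_k:=\big(\|b^k-b\|_{Q^{-1}}^2+\|c^k-c\|^2\big)^{1/2}.
$$

Distances between pairs $z=(x,y)$ refer to the norm $(\|x\|^2+\|y\|_Q^2)^{1/2}$.

The rule below involves an integer $M$ and a constant $C_*$, both sufficiently large and depending only on $\tau$. An "iteration" always means (4) with the current penalty $\beta$, applied to the current point.

> **Algorithm 1.** Penalty control for (4)
>
> **Input:** $z^0$, an upper bound $\delta>0$ on its distance to the solution set, an integer $h\ge H$, and $\varepsilon\in(0,1/2]$. Set $\eta=U=\delta$ and
> $$S=\big\lceil C_*\big(\log(1/\varepsilon)+n^3\log^6(2nh)\big)\big\rceil,\quad T=Mh^2,\quad K=TS,\quad \gamma=1/T,\quad \theta=S^{-1/6}.$$
>
> **Step 0.** Call Sweep$(1,\exp(-S))$.
>
> **while** $\eta>\varepsilon\delta/M$ **do**
>
> - **Step 1 (trial).** Multiply $\beta$ by $M$ and perform $T$ iterations.
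> - **Step 2.** If the last iteration has $\|r\|^2+\|v\|_Q^2\le\eta^2/4$, halve $\eta$. Otherwise the trial *fails*: multiply $U$ by $K^2$ and call Sweep$(U/\eta,\,K^2\beta)$.
>
> **end while**
>
> **Output:** the pair $(p,y)$ of the last iteration.
>
> **Sweep**$(\beta_{\rm hi},\beta_{\rm lo})$. Multiply $\eta$ by $\theta^2$. Set $\beta=\beta_{\rm hi}$ and perform $K$ iterations. Then repeat the following while $\beta>\beta_{\rm lo}$:
>
> - If the last iteration has $\|v\|_Q\le\theta\eta$, divide $\beta$ by $1+\gamma$.
> - Perform one iteration.

**Remark (Why the rule works).** A trial can fail because a near tie in the costs requires a long move of $x$. The large penalty $\beta_{\rm hi}$ permits this move. The descent then restores primal feasibility, and it pauses whenever lowering $\beta$ could amplify the residual. We shall bound the number of failures, and the number of scales at which amplification occurs, essentially by the number of variables. The tests are cheap, since $\|v^k\|_Q^2=\langle v^k,b-Ap^k\rangle/\beta_k$.

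## 4. Convergence Analysis

Assume that $\mathrm{LP}(b,c)$ has a solution. Replacing $(A,b,y)$ by $(Q^{-1/2}A,Q^{-1/2}b,Q^{1/2}y)$, we may suppose that $Q$ is the identity and $\|A\|\le1$. Let $\mathcal T_\beta$ be the map $z^k\mapsto z^{k+1}$ with $\beta_k=\beta$. Define

$$
G:=\tau^{-1}\big(I_n-\tfrac\tau2A^\top A\big)^{-1},\qquad \|(x,y)\|_\beta^2:=\beta^{-2}\|x\|_G^2+\|y\|^2,
$$

$$
u^k:=r^k+A^\top v^k,\qquad R_k^2:=\|z^{k+1}-z^k\|_{\beta_k}^2=\tau^2\|u^k\|_G^2+\|v^k\|^2 .
$$

The quantities $R_k$ and $\|r^k\|+\|v^k\|$ agree up to a factor $C$.

### 4.1 One-Step Estimates

Convergence for a fixed penalty and $\tau\in(0,2)$ is known (Chen et al., 2021). We need an estimate in a norm that separates $x$ from $y$.

**Lemma 3.** *With $\alpha=(2-\tau)/8$, all $z,z'$ satisfy*

$$
\|\mathcal T_\beta z-\mathcal T_\beta z'\|_\beta^2\le\|z-z'\|_\beta^2-\alpha\|(\mathcal T_\beta z-z)-(\mathcal T_\beta z'-z')\|_\beta^2 .
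$$

**Proof.** By scaling, take $\beta=1$. Let $x,y,p,u,v$ denote differences between the quantities at $z$ and at $z'$. Put $P=A^\top A$ and $W=\tau G$. Then $v=-Ap$ and $x=(I_n-P)p-u$. Firm nonexpansiveness of the projection gives $\langle A^\top y,p\rangle\ge\langle p-x,p\rangle$. The squared distance thus decreases by at least

$$
-2\langle x,Wu\rangle-\tau\|u\|_W^2+2\langle p-x,p\rangle-\|v\|^2=(2-\tau)\big(\|u\|_W^2-\langle A^\top v,Wu\rangle\big)+\|v\|^2,
$$

where we used $I_n-W(I_n-P)=(1-\tau/2)WP$. Since $(2-\tau)W\preceq2I_n$, the cross term is at most $2^{-1/2}((2-\tau)\|u\|_W^2+\|v\|^2)$ in absolute value. What remains is at least $\alpha(\tau\|u\|_W^2+\|v\|^2)$. ∎

**Lemma 4.** (i) *Let $\bar z$ solve $\mathrm{LP}(\bar b,\bar c)$, and put $\zeta=\|b-\bar b\|/\beta+\|c-\bar c\|$. Along the orbit of $z$ under $\mathcal T_\beta$, the step lengths are nonincreasing. For $j\ge1$,*

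$$
\|\mathcal T_\beta^jz-\mathcal T_\beta^{j-1}z\|_\beta\le\frac{\|z-\bar z\|_\beta}{\sqrt{\alpha j}}+C\zeta,\qquad \|\mathcal T_\beta^jz-\bar z\|_\beta\le\|z-\bar z\|_\beta+Cj\zeta .
$$

(ii) *If $\beta_{k+1}\ge\beta_k$, then $\|z^{k+1}-(p^k,y^k)\|_{\beta_{k+1}}\le CR_k$ and $R_{k+1}\le CR_k$.*

**Proof.** *Statement* (i). The map $\mathcal T_\beta$ is nonexpansive, so step lengths do not increase along any orbit. The point $\bar z$ is fixed under (4) with data $(\bar b,\bar c)$. Hence the first step of its $\mathcal T_\beta$-orbit, and every later one, has length at most $C\zeta$. This gives the second inequality. Summing Lemma 3 along the orbits of $z$ and $\bar z$ shows that one of the first $j$ pairs of steps differs by at most $\|z-\bar z\|_\beta/\sqrt{\alpha j}$. This gives the first.

*Statement* (ii). The first bound follows from $x^{k+1}-p^k=\beta_k(\tau u^k-r^k)$. For the second, apply (i) with $j=1$ and the solution (5). ∎

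Lowering the penalty is more delicate. The next lemma shows that only $v^k$ can be amplified, however large $r^k$ is. For $\beta_{k+1}=\beta_k/(1+\gamma_k)$, put

$$
\nu_k^2:=\|r^{k+1}-r^k\|^2+\|v^{k+1}-(1+\gamma_k)v^k\|^2 .
$$

**Lemma 5.** *There are $a>0$ and $\bar\gamma\in(0,1)$, depending only on $\tau$, such that $0\le\gamma_k\le\bar\gamma$ implies*

$$
R_{k+1}^2\le R_k^2-a\nu_k^2+C\gamma_k\|v^k\|^2. \tag{6}
$$

**Proof.** Drop the superscript $k$, and put $q=1+\gamma_k$ and $t=1+\gamma_k(1-1/\tau)$. We represent differences of points in the coordinates $(x/\beta_{k+1},y)$, with the norm $|(\xi,y)|^2=\|\xi\|_G^2+\|y\|^2$ and its inner product.

Consider $z'=(p-\beta_{k+1}r,\,y)$. By (5), the iteration with penalty $\beta_{k+1}$ at $z'$ again produces the projection $p$. Its step is therefore $\Delta'=(\tau(r+qA^\top v),\,qv)$. Moreover,

$$
z^{k+1}-z'=\big(q(\tau u-r)+r,\ v\big)=t\Delta'+f,\qquad |f|\le C\gamma_k\|v\| .
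$$

Write the step at $z^{k+1}$ as $\Delta'+\omega$. Then $|\omega|$ and $\nu_k$ agree up to a factor $C$. Lemma 3 says that $2\langle t\Delta'+f,\omega\rangle\le-(1+\alpha)|\omega|^2$. For small $\bar\gamma$, this gives

$$
R_{k+1}^2-|\Delta'|^2\le-\tfrac\alpha2|\omega|^2+C\gamma_k^2\|v\|^2 .
$$

Next, $\Delta'=(\tau u,v)+\gamma_k(\tau A^\top v,v)$ and $GA^\top=\tau^{-1}A^\top(I_d-\frac\tau2AA^\top)^{-1}$. Hence

$$
|\Delta'|^2-R_k^2\le C\gamma_k(\|Au\|+\|v\|)\|v\| .
$$

Finally,

$$
qv-v^{k+1}=A(p^{k+1}-p)/\beta_{k+1}=A\big(r^{k+1}-r+t\tau u+\gamma_kA^\top v\big),
$$

so $\|Au\|\le C(\nu_k+\|v\|)$. Adding the two estimates and decreasing $\bar\gamma$ if necessary proves (6). ∎

We control $v^k$ through a dual optimality gap. For $\bar b\in AX$, define

$$
\Gamma_k(\bar b):=V(\bar b,c^k)-V(b^k,c^k)-\langle y^k,\bar b-b^k\rangle .
$$

By (5), $\Gamma_k(\bar b)\ge0$, with equality if $y^k\in Y^*(\bar b,c^k)$.

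**Lemma 6.** *Put $g_k=\Gamma_k(\bar b)/\beta_k$ and $\zeta_k=\|b-\bar b\|/\beta_k$. If $0\le\gamma_k\le1$, then*

$$
\tfrac12\|v^k\|^2\le(1+\gamma_k)g_k-g_{k+1}+C(H^2\nu_k^2+\zeta_k^2). \tag{7}
$$

*If $\bar y\in Y^*(\bar b,c)$ and $y^k\in Y^*(b',c^k)$, then*

$$
\Gamma_k(\bar b)+\langle\bar b-b',\,y^k-\bar y\rangle\le H\|\bar b-b'\|\,\|r^k\|. \tag{8}
$$

**Proof.** Since $\Gamma_k(b^{k+1})\ge0$,

$$
\Gamma_k(\bar b)\ge V(\bar b,c^k)-V(b^{k+1},c^k)-\langle y^k,\bar b-b^{k+1}\rangle .
$$

Subtract $\Gamma_{k+1}(\bar b)$, apply Proposition 1(i), and divide by $\beta_{k+1}$. With $\bar v=(\bar b-b^{k+1})/\beta_{k+1}$, we obtain

$$
(1+\gamma_k)g_k-g_{k+1}\ge\langle v^k,\bar v\rangle-H\|\bar v\|\nu_k .
$$

As $\|\bar v-(1+\gamma_k)v^k\|\le\nu_k+2\zeta_k$, Young's inequality yields (7).

Because $\Gamma_k(b')=0$, the left side of (8) equals $V(\bar b,c^k)-V(b',c^k)-\langle\bar y,\bar b-b'\rangle$. This expression is nonpositive when $c^k$ is replaced by $c$. Proposition 1(i) now gives (8). ∎

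### 4.2 Trials and Sweeps

Choose $C_0\ge1$, depending only on $\tau$, such that $R_k^2\le C_0^2(\|r^k\|^2+\|v^k\|^2)$.

**Lemma 7.** *Let $M$ be sufficiently large. Suppose that a trial follows iteration $k$, that $R_k\le C_0\eta$, and that $p^k\in X^*(b^k,\hat c)$ for some $\hat c$ with $\|\hat c-c\|\le\eta/M$. Then the trial succeeds.*

**Proof.** By Proposition 1(ii), there is $\hat y\in Y^*(b^k,\hat c)$ with $\|\hat y-y^k\|\le Ch\eta$. Take $\bar z=(p^k,\hat y)$ and the penalty $M\beta_k$ in Lemma 4. The initial distance is at most $Ch\eta$, and $\zeta\le C\eta/M$. After $T=Mh^2$ iterations the step length is at most $C\eta/\sqrt M$, with $C$ independent of $M$. ∎

We now fix $M$, large enough for Lemma 7 and large relative to the constants that have appeared so far. In particular, $\gamma\le\gamma H^2\le1/M$ is small. From here on $C$ may depend on $M$, but never on $C_*$.

Scaling $x,y,b,c$ and $X$ by $1/\delta$ leaves the penalties unchanged, so we take $\delta=1$. When $I\ne\emptyset$, we assume that the original $\delta$ is at most $2nh$. After scaling, $\langle e_I,x\rangle\ge1/(2nh)$ on $X$. Put

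$$
F:=(n+1)(10+\log h),\qquad\lambda:=F\log K .
$$

We have $\lambda\le Cn\log(2h)(\log(2h)+\log S)$, and $S/\log^3S$ is increasing for large $S$. By the definition of $S$, a large $C_*$ therefore makes

$$
\max\{n,\ \log(1/\varepsilon),\ \lambda^3\}/S\quad\text{smaller than any prescribed positive constant.} \tag{9}
$$

**Lemma 8.** *Fix a constant $C_1$, and let $C_*$ be sufficiently large. Suppose that a sweep is called at the point $z$ with the value $\eta$, and put $\eta'=\theta^2\eta$. Assume that*

$$
\exp(-S)\le\beta_{\rm lo}\le\beta_{\rm hi}\le\exp(S),\qquad\beta_{\rm hi}\,\eta\le K^{2F},
$$

*and that some solution $\bar z=(\bar x,\bar y)$ of a problem $\mathrm{LP}(\bar b,c)$ satisfies*

$$
\|z-\bar z\|_{\beta_{\rm hi}}\le C_1h\eta,\qquad\|b-\bar b\|\le C_1\beta_{\rm lo}\,\eta/K^2 .
$$

*Then the sweep takes at most $7K$ iterations, and $R_k\le\eta'$ from its $K$-th iteration to its end.*

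**Proof.** All penalties in the sweep exceed $\beta_{\rm lo}/2$, so $\zeta_k=\|b-\bar b\|/\beta_k\le\eta'/K$. Let $k_0$ be the $K$-th iteration of the sweep, and put $D_k=\|y^k-\bar y\|$. Lemma 4(i) gives

$$
R_{k_0}\le C\eta/\sqrt S\le\eta'/2,\qquad D_{k_0}\le Ch\eta .
$$

Let $k_1\ge k_0$ be the first index at which the sweep ends, or $R_{k_1}>\eta'$, or $k_1=k_0+6K$. By (6), $R_k\le2\eta'$ on $[k_0,k_1]$. We must exclude the last two alternatives. Call $k\in[k_0,k_1)$ a *lowering* index if $\gamma_k=\gamma$, and a *waiting* index if $\gamma_k=0$.

*Step 1: few scales are difficult.* Define

$$
\phi_k:=\beta_k^{-1}\inf\big\{\|b-b'\|:\ y^j\in Y^*(b',c^j)\text{ for }j=k,k+1\big\},\qquad\psi_k:=\min\{\|v^k\|,\phi_k\},
$$

with $\inf\emptyset=\infty$. At lowering indices, $\psi_k\le\theta\eta'$. We claim that

$$
\sum_{k_0\le k<k_1}\gamma_k\psi_k\le C\lambda\theta\eta'. \tag{10}
$$

Let $Z_k$ be the set of $i$ such that $p_i^j=0$ for some $j\in[k,k_1]$. These sets decrease with $k$, so $[k_0,k_1]$ splits into at most $n+1$ intervals on which $Z_k$ is constant. Consider one of them, with set $Z$ and last index $\ell$. Since $\|p^{j+1}-p^j\|\le C\beta_j\eta'$ and the penalties do not increase,

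$$
p^\ell_i\le CK\beta_\ell\eta'\qquad(i\in Z).
$$

Suppose first that $I=\emptyset$ or $I\not\subseteq Z$. Set the coordinates of $p^\ell$ in $Z$ to zero. If $I\ne\emptyset$, add the mass removed from $I$ to one coordinate of $I\setminus Z$. The resulting point $\hat p\in X$ satisfies $\|b-A\hat p\|\le CnK\beta_\ell\eta'$. For $k<k_1$ in the interval, its support is contained in those of $p^k$ and $p^{k+1}$. By (2), $b'=A\hat p$ is admissible in the definition of $\phi_k$. Thus

$$
\psi_k\le\eta'\min\{\theta,\ CnK\beta_\ell/\beta_k\}
$$

at the lowering indices of the interval. The ratios $\beta_k/\beta_\ell$ at these indices are distinct nonnegative powers of $1+\gamma$, and $nK/\theta\le K^3$. The interval therefore contributes at most $C\theta\eta'\log K$ to (10).

Suppose next that $\emptyset\ne I\subseteq Z$. Summing $p_i^\ell$ over $I$ shows that $\beta_k\eta'\ge1/(Cn^2hK)$ throughout the interval. Also $\beta_k\eta'\le K^{2F}$. Hence all intervals of this kind together contain at most $C\lambda/\gamma$ lowering indices. This proves (10).

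*Step 2: the residual stays small.* Apply (7) with an admissible $b'$ in place of $\bar b$. Both gaps vanish, so $\|v^k\|^2\le C(H^2\nu_k^2+\phi_k^2)$. Insert this into (6). Since $\gamma H^2\le1/M$, the new term in $\nu_k^2$ is absorbed by $-a\nu_k^2$. Taking the better of the resulting bound and (6) itself, we get

$$
R_{k+1}^2\le R_k^2+C\gamma_k\psi_k^2 .
$$

By (10) and (9), $R_{k_1}^2\le(1/4+C\lambda\theta^2)\eta'^2\le\eta'^2$.

*Step 3: there are few waiting indices.* Inequality (8) with $b'=b^k$ gives

$$
\langle v^k,y^k-\bar y\rangle\le H(\|v^k\|+\zeta_k)\|r^k\|+\zeta_kD_k .
$$

Consequently $D_{k+1}^2\le D_k^2+Ch\eta'^2+2\eta'D_k/K$. Summing over at most $6K$ indices yields

$$
\max_kD_k\le C\big(h\eta+\sqrt{hK}\,\eta'\big)\le Ch^2\sqrt S\,\eta' .
$$

Now use (8) with $b'=b^k$ and with the admissible $b'$. This gives

$$
g_k\le(\psi_k+\zeta_k)(D_k+H\|r^k\|)\le Ch^2\sqrt S\,\eta'\,(\psi_k+\eta'/K).
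$$

Summing (7) and (6) over $[k_0,k_1)$, we obtain

$$
\tfrac12\sum\|v^k\|^2\le g_{k_0}+\sum\gamma_kg_k+CH^2\sum\nu_k^2+C\eta'^2,\qquad a\sum\nu_k^2\le\eta'^2+C\gamma\sum\|v^k\|^2 .
$$

Substitute the second inequality into the first, and use $\gamma H^2\le1/M$ and (10). The result is

$$
\sum\|v^k\|^2\le Ch^2\sqrt S\,(1+\lambda\theta)\,\eta'^2 .
$$

Each waiting index contributes more than $\theta^2\eta'^2$ to this sum. By (9), their number is at most $Ch^2(S^{5/6}+\lambda S^{2/3})\le K/2$. The number of lowering indices is at most $1+2S/\log(1+\gamma)\le4K+1$. Hence $k_1<k_0+6K$. ∎

### 4.3 The Global Rate

**Theorem 9.** *Let $\tau\in(0,2)$, and let $b,c$ be any real data for which $\mathrm{LP}(b,c)$ has a solution. If $I\neq\emptyset$, assume that $\delta\le2nh$. Then Algorithm 1 stops with $\mathrm{res}_k\le\varepsilon\delta$ after*

$$
O\Big(nh^2\log(2h)\,\big(\log(1/\varepsilon)+n^3\log^6(2nh)\big)\Big)
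$$

*iterations. At most $(n+1)(10+\log h)$ trials fail.*

**Proof.** We keep the normalization $\delta=1$. Fix a solution $z^*=(x^*,y^*)$ within distance one of $z^0$.

*Step 1: the run while at most $F$ trials have failed.* Each pass through the loop at least halves $\eta$, so there are at most $J_{\max}=1+\log_2(M/\varepsilon)$ passes. By (9), every trial penalty and every $\beta_{\rm lo}$ is at most

$$
\exp(-S)M^{J_{\max}}K^{2F}\le1 .
$$

Also $\beta_{\rm lo}\ge\exp(-S)$, $\beta_{\rm hi}\eta=U\le K^{2F}$, and $1\le\beta_{\rm hi}\le K^{2F}M/\varepsilon\le\exp(S)$. So the conditions on the penalties in Lemma 8 hold.

We show by induction that the lemma applies to every sweep and that the following two statements hold, with $\eta$ denoting the value at the beginning of a pass.

(a) The iteration preceding the pass has $R_k\le C_0\eta$.

(b) The pass has at most $8K$ iterations, all with $R_k\le C\eta$.

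For Step 0 of the algorithm, take $\bar b=b$ and $\bar z=z^*$. Lemmas 4 and 8 give $R_k\le C$ throughout that sweep, and (a) for the first pass.

Assume (a). By Lemma 4, $R_k\le C\eta$ during the trial. If the trial succeeds, then (b) holds, and so does (a) for the next pass.

Suppose instead that it is the $i$-th failure, with last iteration $k$. Put $\bar b=b^k$. Then $\|b-\bar b\|\le C\beta_k\eta=C\beta_{\rm lo}\eta/K^2$. Proposition 1(ii) provides a solution $(\bar x,\bar y)$ of $\mathrm{LP}(\bar b,c)$ with

$$
\|y^{k+1}-\bar y\|\le Ch\eta,\qquad\|\bar x-x^*\|\le Ch .
$$

Iteration $j$ moves $x$ by at most $C\beta_jR_j$. Thus the trials so far have moved it by at most $CT$ in total, and each earlier sweep by at most $CK$ times its value of $U$. Hence $\|x^{k+1}-\bar x\|\le CK^{2i-1}$. As $\beta_{\rm hi}=K^{2i}/\eta$, we obtain $\|z^{k+1}-\bar z\|_{\beta_{\rm hi}}\le Ch\eta$. So Lemma 8 applies, with a constant $C_1$ that is the same for all passes. It gives (a) for the next pass. Together with Lemma 4 for the first $K$ iterations of the sweep, it also gives (b).

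*Step 2: at most $F$ trials fail.* Suppose otherwise. Number the trials $0,\dots,J$, where trial $J$ is the first at which the number of failures exceeds $F$. Let $k_j$ be the iteration preceding trial $j$, and let $\eta_j$ be the value of $\eta$ at that time. Let $s^j$ be the slack of the solution (5) at $k=k_j$. By (a), (b), the formula for $\pi$ and $\eta_{j+1}\le\eta_j/2$,

$$
\|s^j-s^{j'}\|_\infty\le CK\eta_j\qquad(j\le j'\le J).
$$

Let $Z_j$ be the set of $i$ such that $s_i^{j'}=0$ for some $j'\in[j,J]$. Split $[0,J]$ into at most $n+1$ intervals on which $Z_j$ is constant. Consider one of them, with set $Z$ and last index $\ell$. Let $s^\ell_Z$ agree with $s^\ell$ on $Z$ and vanish elsewhere, and put $\hat c=c^{k_\ell}-s_Z^\ell$. Then $\|\hat c-c\|\le CnK\eta_\ell$.

For the cost $\hat c$, the vector $y^{k_\ell}$ has the nonnegative slack $s^\ell-s_Z^\ell$, which vanishes on $Z$. For every $j$ in the interval, $p^{k_j}$ is supported in $Z$ by complementarity. Hence $p^{k_j}\in X^*(b^{k_j},\hat c)$ by (2). By Lemma 7, trial $j$ can fail only if

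$$
\eta_j/\eta_\ell\le CnK\le h^2S^3 .
$$

Each failure before $\ell$ divides $\eta$ by $S^{1/3}$. The interval therefore contains at most $1+3\log(h^2S^3)/\log S\le10+\log h$ failures. The total is at most $F$, a contradiction.

*Step 3: conclusion.* The number of iterations is at most $7K(F+1)+TJ_{\max}=O(Fh^2S)$. At termination, $\beta_k\le1$ and $R_k\le C_0\varepsilon/M$. By the choice of $M$, $\mathrm{res}_k\le\|r^k\|+\|v^k\|\le\varepsilon$. ∎

**Corollary 10.** *Under the assumptions of Theorem 9, run Algorithm 1 from $z^0$ with $\varepsilon=2^{-2^i}$ for $i=0,1,\dots$ in turn, numbering all iterations consecutively. Then, for every $k\ge0$,*

$$
\min_{j\le k}\mathrm{res}_j\le C\delta\rho^k,\qquad\rho=1-\frac1{Cn^4h^2\log^7(2nh)} .
$$

**Proof.** Put $B=n^4h^2\log^7(2nh)$. Runs $0,\dots,i$ take at most $CB2^i$ iterations in total and reach the residual $2^{-2^i}\delta$. This covers $k\ge CB$. For smaller $k$, use $\mathrm{res}_0\le C\delta$, which follows from Lemma 4 because $\beta_0=1$. ∎

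**Corollary 11.** *Scale the costs in (1) so that $\|c\|\le1$, and start the sGS-ADMM at the origin. Then Algorithm 1, with parameters depending only on the dimensions and on $\varepsilon$, reaches $\mathrm{res}_k\le\varepsilon$ within*

$$
d^{O(1)}\log(1/\varepsilon)\ \text{ iterations if }N=2,\qquad d^{O(1)}\min\{N,m\}^m\log(1/\varepsilon)\ \text{ iterations for all }N .
$$

**Proof.** Choose $h$ from Proposition 2. Every feasible point has norm at most $\sqrt{N+1}\le n$. Since $0\in Y^*(b,0)$, Proposition 1(ii) gives a dual solution of $Q$-norm at most $H$. Thus $\delta=n+h\le2nh$ is valid. Apply Theorem 9 with accuracy $\varepsilon/\delta$, and note that $n\le d^2$. ∎

## 5. Lower Bounds

In this section, barycenter problems are solved by (4) with the sGS matrix (3) and any fixed $\tau\in(0,2)$. This iteration commutes with relabelings of the support points and of the atoms.

### 5.1 The Penalty Must Move in Both Directions

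For a penalty sequence, define its total increase and total decrease by

$$
\Lambda_k^+=\prod_{j<k}\max\{1,\beta_{j+1}/\beta_j\},\qquad\Lambda_k^-=\prod_{j<k}\max\{1,\beta_j/\beta_{j+1}\}.
$$

Near ties in the cost are known to slow down first-order methods (Hinder, 2023). The following instance also has a near tie in the weights.

Take $N=2$, the 2-Wasserstein costs, and the four support points $(\pm1,\pm1)$. Both distributions have the atoms $(-1,\epsilon)$ and $(1,\epsilon)$, with $a^{(1)}=(\frac12,\frac12)$ and $a^{(2)}=(\frac12+\epsilon,\frac12-\epsilon)$. Start from $y^0=0$, $w=e/4$ and $\Pi^{(t)}=w(a^{(t)})^\top$. This point is at bounded distance from the solution set, uniformly in $\epsilon$.

**Theorem 12.** *There is $\kappa>0$, depending only on $\tau$, such that for $0<\epsilon\le\kappa$ and every penalty sequence,*

$$
\mathrm{res}_k\le\kappa\epsilon\quad\Longrightarrow\quad(k+1)\min\{\Lambda_k^+,\Lambda_k^-\}\ge\kappa\,\epsilon^{-1/2}.
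$$

**Proof.** Write the data as $b_\epsilon=b_0+\epsilon f$ and $c_\epsilon$. Use bars for the run with $\epsilon=0$ and the same penalties. That run is invariant under reflection through the origin of the plane. Hence the $w$-part of $\bar p^k$ has mass $1/2$ on the two lower support points, and $\langle\bar y^k,f\rangle=0$.

*Step 1: an accurate iterate breaks the symmetry.* Moving a unit of mass from a lower support point to the point above it, in $w$ and in both plans, preserves the constraints and lowers the $c_\epsilon$-cost by $4\epsilon$. For small $\kappa$, it also lowers the $c^k$-cost. By (5), no such move is possible at $p^k$. So at each lower point $i$, either $w_i=0$ or row $i$ of one plan vanishes. In both cases $w_i\le C\kappa\epsilon$. Thus $\|p^k-\bar p^k\|\ge1/C$.

Next, $V(b_\epsilon,c_\epsilon)-V(b_0,c_\epsilon)=2\epsilon$, because mass $\epsilon$ has to cross from one side to the other. The function $V$ is Lipschitz on bounded subsets of its domain. Since $b_0$ lies in the relative interior of $AX$, we have $b^k-\epsilon f\in AX$. The subgradient inequality gives

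$$
\epsilon\langle y^k,f\rangle\ge V(b^k,c^k)-V(b^k-\epsilon f,c^k)\ge2\epsilon-C\kappa\epsilon\ge\epsilon .
$$

Thus $\|y^k-\bar y^k\|\ge1/C$.

*Step 2: increases are needed.* Put $E=(k+1)\Lambda_k^+$ and use the norms $\beta_j\|\cdot\|_{\beta_j}$. The changes of penalty enlarge these norms by a total factor of at most $\Lambda_k^+$. The point $z^\circ=(x^\circ,0)$, with $w=e/4$ and zero plans, solves $\mathrm{LP}(Ax^\circ,c_0)$. Lemma 4(i), applied one iteration at a time, gives $\beta_j\|\bar z^j-z^\circ\|_{\beta_j}\le CE$ for $j\le k$.

All transport costs are at least $1/8$. So if $\beta_j$ exceeds a suitable multiple of $E$, the projection computed at $\bar z^j$ has zero plans and is the same for $c_0$ and $c_\epsilon$. Otherwise the two projections differ by at most $CE\epsilon$. In either case, changing the data to $(b_\epsilon,c_\epsilon)$ moves the image of $\bar z^j$ by at most $CE\epsilon$. By nonexpansiveness, $\beta_k\|z^k-\bar z^k\|_{\beta_k}\le CE^2\epsilon$, and therefore $\|p^k-\bar p^k\|\le CE^2\epsilon$. Step 1 gives $E^2\epsilon\ge1/C$.

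*Step 3: decreases are needed.* Put $E=(k+1)\Lambda_k^-$ and use the norms $\|\cdot\|_{\beta_j}$. Write $x^0=\bar x^0+\epsilon g$, where $Ag=f$ and $g$ has zero $w$-part. The shifted points $z^j-(\epsilon g,0)$ start at $\bar z^0$ and obey (4) with the data $(b_0,c_\epsilon)$ and the set $X-\epsilon g$. Since $\bar z^0$ solves $\mathrm{LP}(b_0,0)$, Lemma 4(i) gives $\|\bar z^j-\bar z^0\|_{\beta_j}\le CE$.

The point $\bar x^0$ is relatively interior to $X$. So if $\beta_j$ is below a suitable multiple of $1/E$, the projections onto $X$ and $X-\epsilon g$ computed at $\bar z^j$ both equal the projection onto their common affine hull. Otherwise they differ by at most $C\epsilon\le CE\epsilon\beta_j$. Changing the set and the cost therefore moves the image of $\bar z^j$ by at most $CE\epsilon$. As before, $\|y^k-\bar y^k\|\le CE^2\epsilon$, and Step 1 gives $E^2\epsilon\ge1/C$. ∎

In particular, no rule with a uniform bound on $\sum_k|\log(\beta_{k+1}/\beta_k)|$ has a data-independent linear rate.

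### 5.2 Three Distributions and the Exponent of $H$

Call a penalty rule *residual-based* if $\beta_k$ is a function of $k$ and of the vectors $r^j/\delta$ and $v^j/\delta$ for $j<k$. The function may depend on $A,Q,\tau$ and the relative accuracy. Algorithm 1, all fixed schedules, and all rules driven by the ratio of the two residuals are of this kind.

**Theorem 13.** *For each integer $\ell\ge1$, there are a 2-Wasserstein barycenter problem with $N=3$, $m=9\ell+3$, $m_t\le m$, and a number $0<\sigma\le2^{-\ell}$ with the following property. For every residual-based rule and every $k$, there are $\delta\in(0,1]$ and a starting point within distance $\delta$ of a solution such that*

$$
\mathrm{res}_j\ge\sigma(1-\sigma^2)^{j/2}\,\delta\qquad(0\le j\le k).
$$

*For every prescribed $H\ge\sqrt2$, the same property holds with $\sigma=1/H$ for an LP with four variables and $Q=AA^\top$.*

**Proof.** Normalize $Q$ to the identity.

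*Step 1: a determinant bound.* Let $(x^*,y^*)$ be a strictly complementary solution. Let $\mathcal L$ be the direction space of the smallest face of $X$ containing $x^*$. For each fixed $\beta$, and for $z$ close to $z^*$,

$$
p=x^*+\mathrm{Pr}_{\mathcal L}\big(x-x^*+\beta A^\top(y-y^*)\big). \tag{11}
$$

Suppose that $A|_{\mathcal L}$ has a singular value $\sigma\in(0,1)$ of multiplicity at least two. Let $\xi$ and $\upsilon$ be the components of $x-x^*$ and $y-y^*$ along a corresponding pair of singular vectors. Under (11), iteration (4) gives

$$
\upsilon^+=(1-\sigma^2)\upsilon-\sigma\xi/\beta,\qquad\xi^+=\xi+\tau\beta\sigma\upsilon^+ .
$$

This map has determinant $1-\sigma^2$ for every $\beta$. The corresponding components of $Ap-b$ and $r$ are $\sigma(\xi+\beta\sigma\upsilon)$ and $\sigma\upsilon$. They arise from $(\xi,\upsilon)$ by a map of determinant $\sigma^2$.

Start with components $(\delta/\sqrt2,0)$ on one singular pair, $(0,\delta/\sqrt2)$ on an orthogonal pair, and no other error. At iteration $j$, the four residual components form a $2\times2$ matrix of determinant $\sigma^2(1-\sigma^2)^j\delta^2/2$. Its squared Frobenius norm is at least twice this number, which gives the stated bound. Under (11), the penalties chosen by a residual-based rule do not depend on $\delta$. Hence, for small $\delta$, the true iteration obeys (11) up to index $k$.

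*Step 2: four variables.* Let $A$ be block diagonal with two copies of the row $(\sigma,\sqrt{1-\sigma^2})$, and let $X=\mathbb R^4_+$. Then $H=1/\sigma$ for $\sigma\le1/\sqrt2$. Step 1 applies with $x^*=(1,0,1,0)$, $b=Ax^*$, $c=(0,1,0,1)$ and $y^*=0$.

*Step 3: three distributions.* Index the support points by three copies of the labels $o_0,\dots,o_\ell$ and $o_j',o_j''$, $0\le j<\ell$. Define three partitions of these $m$ indices. In every copy, and for each $j<\ell$:

- partition 1 has the class $\{o_j,o_j'\}$;
- partition 2 has the class $\{o_j,o_j''\}$;
- partition 3 has the class $\{o_j',o_j'',o_{j+1}\}$.

Partition 3 also has the three singletons $\{o_0\}$. In each of partitions 1 and 2, the remaining indices of all copies form one class.

Take the standard basis vectors of $\mathbb R^m$ as support points. For each class $\mathcal K$ of partition $t$, give distribution $t$ an atom at $e_{\mathcal K}$ with mass $|\mathcal K|/m$. The cost between point $i$ and this atom is $(|\mathcal K|-1)/3$ if $i\in\mathcal K$, and it is larger by $2/3$ otherwise. Let $x^*$ have $w=e/m$ and send each point to its own classes. Take zero row multipliers and column multipliers $(|\mathcal K|-1)/3$. This pair is a strictly complementary solution.

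If $g\in\mathcal L$ and $Ag=0$, then the $w$-part of $g$ sums to zero on every class. Hence, in each copy, $w_{o_0}=0$, $w_{o_j'}=w_{o_j''}=-w_{o_j}$ and $w_{o_{j+1}}=2w_{o_j}$. It follows that $g=0$, so $A|_{\mathcal L}$ is injective.

Now take $w_{o_j}=2^j$ and $w_{o_j'}=w_{o_j''}=-2^j$ in the first copy, the opposite values in the second, and zero in the third. Give the plan entry joining $i$ to each of its classes the value $w_i$. This defines $g\in\mathcal L$ with $\|g\|\ge\sqrt2\cdot2^\ell$. The only nonzero entries of the unnormalized vector $Ag$ are $+1$ and $-1$, at two singleton atoms of distribution 3. The same image is produced by a vector with entries $+1$ and $-1$ in one row of $\Pi^{(3)}$. After normalization, therefore, $\|Ag\|\le\sqrt2$.

The cyclic shift of the three copies is orthogonal and commutes with $(A|_{\mathcal L})^\top A|_{\mathcal L}$. The vector $g$ lies in the orthogonal complement $\mathcal L_0\subseteq\mathcal L$ of its fixed vectors. So the least singular value $\sigma$ of $A|_{\mathcal L_0}$ lies in $(0,2^{-\ell}]$. The shift has order three and hence no real eigenvector in $\mathcal L_0$. Thus $\sigma$ has multiplicity at least two, and Step 1 applies. ∎

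Together, Corollary 11 and Theorem 13 determine the best worst-case coefficient of $\log(1/\varepsilon)$ among residual-based rules when $m_t\le m$. It is polynomial in $m$ for two distributions and $2^{\Theta(m)}$ for three.

## 6. Concluding Remarks

We have shown that control of the penalty alone gives the sGS-ADMM a global linear rate that depends only on the constraint matrix. The result holds for every solvable LP in standard form and every dual step-size in $(0,2)$. Large changes of the penalty in both directions are necessary for such a rate. For residual-based rules, the dependence on $H$ is optimal up to logarithms.

The result has limits. We do not know whether the factor $n$ in front of $\log(1/\varepsilon)$ is necessary, and we have not optimized the additive term in Theorem 9. Theorem 13 uses a starting point near a solution and does not cover rules that inspect the data directly. Finally, Algorithm 1 uses a very wide range of penalties and is analyzed in exact arithmetic. We have not tested it numerically and make no claim about its practical speed.
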